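\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of the Bias Formula for the\\ Prior Intensified Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prior intensified information criterion (PIIC) corrects the training loss of a Bayesian predictive distribution when the log-prior grows in proportion to the sample size. Its bias formula was derived from higher-order Laplace approximations, with a second derivation for sparse priors. We give one short proof for both cases, which uses two derivatives of the log-likelihood and never introduces the posterior mode. The difference between the training and test losses depends asymptotically on the posterior only through its mean, and that mean is found by dominated convergence. The argument also handles an estimated hyper-parameter, and shows that the additional penalty proposed for that case is not correct in general.
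\end{abstract}

\section{Introduction}
\label{sec1}
An information criterion in the tradition of \citet{Aka73} adds to the training loss an estimate of its bias. For a Bayesian predictive distribution $f(\cdot\mid\bm z;\xi)$, built from a sample $\bm z=(z_1,\ldots,z_n)$ and a fixed prior with hyper-parameter $\xi$, the standard example is the WAIC of \citet{Wat10}. \citet{Nin21} instead raised the prior to a power proportional to $n$, so that its influence survives in the limit, and proposed
\begin{align}
{\rm PIIC}=-\sum_{i=1}^n\log f(z_i\mid\bm z;\xi)+\tr(\hat I_1^{-1}\hat I_2).
\label{piic}
\end{align}
Here $\hat I_1$ and $\hat I_2$ estimate the negative Hessian $I_1$ and the score variance $I_2$ of the penalized log-likelihood. The main theorem behind \eqref{piic} says that the asymptotic bias is $\tr(I_1^{-1}I_2)$. It is Theorem 1 of that paper for smooth priors, and Theorem 2 for sparse priors, where the matrices are restricted to the active set. The smooth formula had been proposed by \citet[Section 9.4]{KonK08}.

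The existing derivation has two demanding steps. First, it writes each predictive density as a ratio of two integrals and approximates the ratio with relative error of order $n^{-2}$, following \citet{TieK86}. This brings in a perturbed posterior mode for each observation, third derivatives of the log-likelihood, and an explicit correction term that later cancels. Second, for sparse priors it rebuilds the approximation orthant by orthant and imports limit theory for LASSO-type estimators \citep{KniF00,NinK16}. The recent treatment of the fused LASSO by \citet{KakN25} also combines a higher-order Laplace approximation with limit theory for the mode. We know of no other proof of the formula in this setting.

Both steps can be avoided by keeping the predictive density as an average over one posterior, which is common to all training and test points. The contributions of this paper are the following.
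\begin{itemize}
\item We prove the smooth and sparse formulas together (Theorem \ref{th1}). The only limit theorems used are the strong law of large numbers, in its ordinary and uniform versions, the central limit theorem, and dominated convergence.
\item We obtain the bias for an asymptotically linear estimator of $\xi$ (Theorem \ref{th2}). A normal location model then shows that the supplementary formula for a selected $\xi$, Theorem 3 of \citet{Nin21}, is false as stated (Proposition \ref{pr3}).
\end{itemize}

The individual devices have precedents. Expanding the log predictive density in posterior cumulants is the method of \citet{Wat10}. \citet{IbaY21} use it for quasi-posteriors, under high moment conditions and the assumption that the training and evaluation objectives have the same maximizers, which an intensified prior usually violates. \citet{IbaY22} treat Gibbs and plug-in losses by a leave-one-out argument, and both they and \citet{Iba23} discuss strong priors. Passing to the limit in a rescaled posterior is the classical Bernstein--von Mises argument (see \citealp{BicY69}), and the use of the two rates $n^{-1/2}$ and $n^{-1}$ appears in \citet{BocG14}. Normalizing a Taylor remainder before applying a uniform limit theorem is in the spirit of \citet{Pol85}. What we add is the observation that these leading-order tools suffice for the whole theorem.

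Section \ref{sec2} fixes the assumptions and the meaning of asymptotic bias. Section \ref{sec3} contains the proof. Section \ref{sec4} deals with estimated hyper-parameters, and Section \ref{sec5} concludes.

\section{Preparation}
\label{sec2}
\subsection{Model and assumption}
Let $z,z_1,z_2,\ldots,\tilde z_1,\tilde z_2,\ldots$ be independent with a common law, which need not belong to the model $\{f(\cdot\mid\theta):\theta\in\Theta\subset\mathbb R^p\}$. For a constant $n_0>0$, the prior density is proportional to $\pi(\theta;\xi)^{n/n_0}$. Thus the posterior density is proportional to $\prod_{i=1}^n g(z_i,\theta)$, where
\[
\log g(z,\theta)=\log f(z\mid\theta)+\lambda(\theta;\xi),\qquad \lambda(\theta;\xi)=n_0^{-1}\log\pi(\theta;\xi).
\]
The hyper-parameter $\xi$ is fixed until Section \ref{sec4}. We write $|\cdot|$ for the Euclidean or operator norm, and assume the following.
\begin{itemize}
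\item[(A1)] $\Theta$ is compact, and $\log f(z\mid\theta)$ is integrable for each $\theta\in\Theta$. On an open set containing $\Theta$, it is of class C$^2$ in $\theta$ and $|\nabla^2\log f(z\mid\theta)|\le h(z)$, where $\E h(z)<\infty$.
\item[(A2)] $\lambda(\cdot;\xi)$ is continuous on $\Theta$, and $\E\log g(z,\theta)$ has a unique maximizer $\theta^*=\theta^*_\xi$, which is interior to $\Theta$.
\end{itemize}
Let $N$ be the set of coordinates in which the prior has a kink at $\theta^*$, and let $A$, the active set, be its complement. These are the blocks labeled $(1)$ and $(2\cup3)$ in \citet{Nin21}. For a smooth prior, $N$ is empty and everything indexed by it is to be omitted. For $t$ in $T=\Theta-\theta^*$, put
\[
Q(t)=\E\log g(z,\theta^*+t)-\E\log g(z,\theta^*),\qquad \omega(t)=|t_A|^2+|t_N|.
\]
\begin{itemize}
\item[(A3)] With $\theta_N=\theta_N^*$ held fixed, $\lambda$ is of class C$^2$ in $\theta_A$ near $\theta_A^*$. The matrices
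\[
I_1=-\E\{\nabla_A^2\log g(z,\theta^*)\},\qquad
I_2=\E\{\nabla_A\log g(z,\theta^*)\,\nabla_A\log g(z,\theta^*)'\}
\]
are finite, and $I_1$ is positive definite.
\item[(A4)] There is a continuous function $\kappa$, with $\kappa(av)=a\kappa(v)$ for $a\ge0$ and $\kappa(v)>0$ for $v\ne0$, such that
\[
Q(t)=-\tfrac12t_A'I_1t_A-\kappa(t_N)+o\{\omega(t)\}\qquad(t\to0).
\]
\end{itemize}

This is the setting of \citet{Nin21}. Conditions (A1)--(A3) come from (C1)--(C3) and (C5) there, together with the existence of the expectations and of the inverse that occur in the theorem. For a smooth prior, (A4) is just Taylor's formula at an interior maximum.

For the coordinatewise sparse priors of (C3), apply Taylor's formula on each closed region where the signs of the $t_j$, $j\in N$, are fixed. The quadratic terms involving $t_N$ are $o(|t_N|)$, so the expansion in (A4) holds with $-\kappa$ equal to the directional derivative of $Q$ at $0$. Positivity of $\kappa$ means that the one-sided derivatives satisfy $\partial_j^+Q(0)<0<\partial_j^-Q(0)$ for $j\in N$. These strict signs are also taken as given in Section 3.3 of that paper, and we shall see that they cannot be dropped. The group LASSO is covered in the same way, with $N$ the union of the groups that vanish at $\theta^*$.

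\subsection{Information criterion}
Write $\av{\cdot}$ for posterior expectation, so that $f(x\mid\bm z;\xi)=\av{f(x\mid\theta)}$, and let
\begin{align}
b_n=\sum_{i=1}^n\log\frac{f(z_i\mid\bm z;\xi)}{f(z_i\mid\theta^*)}
-\sum_{i=1}^n\log\frac{f(\tilde z_i\mid\bm z;\xi)}{f(\tilde z_i\mid\theta^*)}.
\label{bn}
\end{align}
As in \citet[Section 2.2]{Nin21}, the \emph{asymptotic bias} of the training loss is the expectation of the weak limit of $b_n$. The matrices $\hat I_1$ and $\hat I_2$ in \eqref{piic} are the sample versions of $I_1$ and $I_2$ at the posterior mode. They are needed only for the example in Section \ref{sec4}.

\section{Main result}
\label{sec3}
\subsection{Introducing the local scale}
\label{sec3_1}
Put
\[
\ell(z,t)=\log\frac{f(z\mid\theta^*+t)}{f(z\mid\theta^*)},\qquad
s(z)=\nabla_A\ell(z,0),\qquad
w_n=\frac1{\sqrt n}\sum_{i=1}^n\{s(z_i)-\E s(z)\},
\]
and define $\tilde w_n$ likewise from the $\tilde z_i$. We use the coordinates
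\[
u=\sqrt n\,t_A,\qquad v=n\,t_N,\qquad\text{and write}\quad Y=n\,\omega(t)=|u|^2+|v|.
\]

We first note that $\sup_{t\in T}|\ell(z,t)|$ and $|\nabla\ell(z,0)|$ are integrable. Cover $T$ by finitely many balls on which the Hessian bound holds, one of them centered at $0$. On each ball, $\ell(z,\cdot)$ differs from its affine Taylor polynomial by at most a constant times $h(z)$. On the part of $T$ in the ball, this polynomial is bounded by a constant times its largest absolute value at finitely many fixed points that affinely span that part. Those values are integrable by (A1). This proves the first claim, and also the second because $0$ is interior to $T$.

Now define $r$ by $r(z,0)=0$ and
\[
\ell(z,t)=s(z)'t_A+\nabla_N\ell(z,0)'t_N+\tfrac12t_A'\nabla_A^2\ell(z,0)t_A+\omega(t)\,r(z,t).
\]
By Taylor's formula, $r(z,\cdot)$ is continuous on $T$, and $|r(z,t)|\le h(z)$ on a fixed small ball around $0$. Outside that ball $\omega$ is bounded away from zero, so $\sup_t|r(z,t)|$ is integrable. In particular,
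\begin{align}
|\ell(z,t)-s(z)'t_A|\le k(z)\,\omega(t)\quad(t\in T)\qquad\text{for some $k$ with }\E k(z)<\infty.
\label{env}
\end{align}
The uniform strong law \citep[Theorem 2]{Jen69} states that if $r(z,t)$ is measurable in $z$, continuous in $t$ on a compact set, and dominated by an integrable function of $z$, then $\sup_t|n^{-1}\sum_ir(z_i,t)-\E r(z,t)|\to0$ almost surely. Apply it to $r$, and apply the ordinary strong law to $\nabla_N\ell(z,0)$ and $\nabla_A^2\ell(z,0)$. Since $|t_N|$ and $|t_A|^2$ are at most $\omega(t)$, we get, almost surely,
\begin{align}
\sum_{i=1}^n\ell(z_i,t)=n\E\ell(z,t)+w_n'u+\varepsilon_n(t)Y,\qquad \sup_{t\in T}|\varepsilon_n(t)|\to0.
\label{lin}
\end{align}
The same holds for the $\tilde z_i$, with $\tilde w_n$ in place of $w_n$.

The next two subsections are deterministic. We fix an outcome in the event of probability one on which, for both samples, \eqref{lin} holds and the sample averages of $k$ and $ss'$ converge to their expectations. We then let $n\to\infty$ along any subsequence on which $(w_n,\tilde w_n)$ has a finite limit $(w,\tilde w)$. Constants may depend on the outcome and the subsequence.

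\subsection{Evaluation of posterior mean}
\label{sec3_2}
The function $Q$ is continuous on the compact set $T$ and negative except at $0$. Near $0$, the ratio $Q/\omega$ is bounded above by a negative constant, by (A4). Hence $Q\le-4c\,\omega$ on all of $T$ for some $c>0$.

By \eqref{lin}, the posterior density of $(u,v)$ is proportional to
\[
q_n(u,v)=\exp\{nQ(t)+w_n'u+\varepsilon_n(t)Y\}\,1_T(t).
\]
For fixed $(u,v)$, we have $t\to0$ while $n\omega(t)=Y$ stays fixed, so (A4) gives
\[
q_n(u,v)\to\exp(w'u-\tfrac12u'I_1u)\,\exp\{-\kappa(v)\}.
\]
Moreover, $w_n'u\le cY+|w_n|^2/(4c)$ and eventually $|\varepsilon_n|\le c$, so that $q_n\le Ce^{-2cY}$. Dominated convergence therefore applies to the integrals of $q_n$, $e^{cY}q_n$ and $uq_n$. Under the normalized limit, $u$ has the law ${\rm N}(I_1^{-1}w,I_1^{-1})$. Thus
\begin{align}
\av{e^{cY}}=O(1),\qquad \av u\to I_1^{-1}w.
\label{post}
\end{align}

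\subsection{Cancellation of variance terms}
\label{sec3_3}
In this subsection we use nothing about the posterior except $\av{e^{cY}}=O(1)$. Put
\[
X_i=\ell(z_i,t),\qquad L_i=\frac{s(z_i)'u}{\sqrt n},\qquad a_i=\Big\{\frac{|s(z_i)|^2+k(z_i)}{n}\Big\}^{1/2}.
\]
The first sum in \eqref{bn} is $\sum_i\log\av{e^{X_i}}$. The averages of $|s|^2+k$ converge, so the largest of its first $n$ values is $o(n)$. Consequently $\sum_ia_i^2=O(1)$, $\max_ia_i\to0$, and $\sum_ia_i^3\to0$.

Take $n$ so large that $\max_ia_i\le\min(1,c/4)$. Then \eqref{env} gives
\begin{align}
|X_i-L_i|\le a_i^2Y,\qquad \max(|X_i|,|L_i|)\le2a_i(1+Y),
\label{small}
\end{align}
and hence $|e^{X_i}-1-X_i-X_i^2/2|\le|X_i|^3e^{|X_i|}\le Ca_i^3e^{cY}$. Take posterior expectations and use $\log(1+x)=x-x^2/2+O(|x|^3)$. Uniformly in $i$, this yields
\[
\log\av{e^{X_i}}=\av{X_i}+\tfrac12\{\av{X_i^2}-\av{X_i}^2\}+O(a_i^3).
\]
By \eqref{small}, replacing $X_i$ by $L_i$ inside the braces costs another $O(a_i^3)$. The braces then equal $s(z_i)'V_ns(z_i)/n$, where $V_n$ is the posterior covariance matrix of $u$. Since $V_n$ is bounded, summing over $i$ gives
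\[
\sum_{i=1}^n\log\av{e^{\ell(z_i,t)}}=\Big\langle\sum_{i=1}^n\ell(z_i,t)\Big\rangle+\tfrac12\tr\{V_n\E(ss')\}+o(1).
\]
The same argument gives this identity for the $\tilde z_i$, with the same posterior and thus the same $V_n$. On subtracting, the traces cancel, and so do the terms $n\E\ell(z,t)$ from \eqref{lin}. As $\av Y=O(1)$, we are left with
\begin{align}
b_n=(w_n-\tilde w_n)'\av u+o(1).
\label{key}
\end{align}

\subsection{Passing to the weak limit}
\label{sec3_4}
Let $R_n=b_n-(w_n-\tilde w_n)'I_1^{-1}w_n$. By \eqref{post} and \eqref{key}, almost surely $R_n\to0$ along every subsequence on which $(w_n,\tilde w_n)$ converges. Bounded sequences have convergent subsequences, so for each $M$,
\[
R_n\,1\{|w_n|+|\tilde w_n|\le M\}\to0\qquad\text{almost surely}.
\]

The vector $\nabla_A\log g(z,\theta^*)$ differs from $s(z)$ by a constant, and its mean is $\nabla_AQ(0)=0$, where \eqref{env} justifies differentiating under the expectation. Hence $s(z)$ has covariance matrix $I_2$. By the central limit theorem, $(w_n,\tilde w_n)$ converges weakly to a pair $(W,\tilde W)$ of independent ${\rm N}(0,I_2)$ vectors. In particular it is tight, so $R_n=\oP(1)$. Finally, $\E(W'I_1^{-1}W)=\tr(I_1^{-1}I_2)$ and $\E(\tilde W'I_1^{-1}W)=0$. This completes the proof of the main theorem.

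\begin{theorem}
\label{th1}
Under {\rm (A1)--(A4)}, $b_n$ converges weakly to $(W-\tilde W)'I_1^{-1}W$, where $W$ and $\tilde W$ are independent ${\rm N}(0,I_2)$ vectors. The asymptotic bias of $-\sum_{i=1}^n\log f(z_i\mid\bm z;\xi)$ is therefore $\tr(I_1^{-1}I_2)$.
\end{theorem}

With $N$ empty, this is Theorem 1 of \citet{Nin21}. In general it is Theorem 2 of that paper, whose second factor is misprinted as $I_1$ in place of $I_2$. The weak limit displayed there has the same mean as ours but is not the same law.

The positivity of $\kappa$ cannot be omitted. Take the model ${\rm N}(\theta,1)$ on $\Theta=[-2,2]$, data from ${\rm N}(1,1)$, and $\lambda=-|\theta|$. Then $\theta^*=0$ and the active set is empty, so the formula would give zero. However, $Q(t)=t-|t|-t^2/2$. If we repeat the proof with $u=\sqrt n\,t$ and $\omega(t)=t^2$, the limit of $q_n$ is $\exp(wu-u^2/2)1\{u\ge0\}$. The mean $\mu(w)$ of the corresponding law is strictly increasing in $w$, so the bias is $\E\{W\mu(W)\}>0$, with $W\sim{\rm N}(0,1)$.

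\section{Extension}
\label{sec4}
\subsection{Penalty for estimated hyper-parameters}
Suppose that (A1)--(A4) hold at $\xi=\xi^*$ with $N$ empty, and that $\lambda$ is jointly of class C$^2$ near $\Theta\times\{\xi^*\}$. Let the predictive distribution in \eqref{bn} use an estimator $\hat\xi$, while $\theta^*$ remains $\theta^*_{\xi^*}$. We assume that
\begin{align}
\eta_n\equiv\sqrt n(\hat\xi-\xi^*)=\frac1{\sqrt n}\sum_{i=1}^n\psi(z_i)+\oP(1),\qquad \E\psi(z)=0,\quad\E|\psi(z)|^2<\infty,
\label{al}
\end{align}
and put $K=\partial^2\lambda(\theta^*;\xi^*)/\partial\theta\,\partial\xi'$.

We argue along subsequences on which $(w_n,\tilde w_n,\eta_n)\to(w,\tilde w,\eta)$. Up to a factor free of $t$, changing $\xi^*$ to $\hat\xi$ multiplies $q_n$ by $e^{\Delta_n}$, where
\[
\Delta_n=\sqrt n\,\eta_n'\int_0^1\{\nabla_\xi\lambda(\theta^*+t;\xi_a)-\nabla_\xi\lambda(\theta^*;\xi_a)\}\,{\rm d}a,\qquad \xi_a=\xi^*+\frac{a\eta_n}{\sqrt n}.
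\]
The integrand is $O(|t|)$ uniformly on $T$, by the mean value theorem near $0$ and by boundedness elsewhere. Thus $|\Delta_n|\le C|u|$, and $\Delta_n\to u'K\eta$ for fixed $u$. Section \ref{sec3_2} now goes through with $w+K\eta$ in place of $w$, and Section \ref{sec3_3} is unchanged. The tightness argument of Section \ref{sec3_4} gives
\[
b_n=(w_n-\tilde w_n)'I_1^{-1}(w_n+K\eta_n)+\oP(1).
\]
Applying the central limit theorem jointly to $(w_n,\tilde w_n,\eta_n)$ and taking the mean of the limit proves the following.

\begin{theorem}
\label{th2}
Under the assumptions of this subsection, the asymptotic bias of $-\sum_{i=1}^n\log f(z_i\mid\bm z;\hat\xi)$ is $\tr(I_1^{-1}I_2)+\E\{s(z)'I_1^{-1}K\psi(z)\}$.
\end{theorem}

\subsection{Counterexample for the minimizer of the criterion}
Let $\hat\xi$ minimize \eqref{piic}, and let $\xi^*$ maximize $\E\log f(z\mid\theta^*_\xi)$. Theorem 3 of \citet{Nin21} asserts that the asymptotic bias is then
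\begin{align}
\tr(I_1^{-1}I_2)+\tr(J_1^{-1}J_2),
\label{claim}
\end{align}
where $J_1$ is the expected negative Hessian, and $J_2$ the second moment matrix of the gradient, of $\xi\mapsto\log f(\tilde z_1\mid\bm z;\xi)$ at $\xi^*$.

Consider the model ${\rm N}(\theta,1)$ on $\Theta=[-2,2]$, with data from ${\rm N}(0,1)$ and
\[
\pi(\theta;\xi)\propto\exp\{-n_0(\theta-\xi)^2/2\},\qquad \xi\in[-1,1].
\]
Conditions (C1)--(C5) of that paper hold, as do the smoothness assumptions above. We have $\theta^*_\xi=\xi/2$, $\xi^*=0$, $s(z)=z$, $I_1=2$ and $I_2=K=1$. Let $\bar z$ be the sample mean, $m=(\bar z+\xi)/2$ and $\sigma_n^2=1+1/(2n)$. The posterior is ${\rm N}(m,1/(2n))$ restricted to $\Theta$, and completing the square gives
\begin{align}
f(x\mid\bm z;\xi)=\frac{\rho}{\sqrt{2\pi\sigma_n^2}}\exp\Big\{-\frac{(x-m)^2}{2\sigma_n^2}\Big\},\qquad
\rho=\frac{{\rm P}\{{\rm N}(\frac{2nm+x}{2n+1},\frac1{2n+1})\in\Theta\}}{{\rm P}\{{\rm N}(m,\frac1{2n})\in\Theta\}}.
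\label{pred}
\end{align}
If $|\bar z|\le1$ and $|x|\le n$, both normal means in $\rho$ lie in $[-3/2,3/2]$. On this set, therefore, $\log\rho$ and its first two $\xi$-derivatives are exponentially small in $n$, uniformly in $\bar z$, $x$ and $\xi$.

We first find the bias. When $|\bar z|\le1$, the posterior mode is $m$ and $\nabla\log g(z_i,m)=z_i-\bar z$, so the penalty in \eqref{piic} does not depend on $\xi$. By \eqref{pred}, with probability tending to one,
\[
{\rm PIIC}=\frac{n(\xi-\bar z)^2}{8\sigma_n^2}+(\text{terms free of }\xi)+o(1)
\]
uniformly in $\xi$. Hence $\sqrt n(\hat\xi-\bar z)=\oP(1)$, which is \eqref{al} with $\psi(z)=z$. Theorem \ref{th2} gives the bias $1/2+1/2=1$. This agrees with the AIC, as one would expect, since the tuned posterior is centered at the maximum likelihood estimator up to $\oP(n^{-1/2})$.

Next we evaluate \eqref{claim}. When $|\bar z|\le1$ and $|\tilde z_1|\le n$, the first two $\xi$-derivatives of $\log f(\tilde z_1\mid\bm z;\xi)$ are $(\tilde z_1-m)/(2\sigma_n^2)$ and $-1/(4\sigma_n^2)$, up to exponentially small errors. The complementary event has exponentially small probability. On it the derivatives are $O(n)$ and $O(n^2)$, being $n$ times a difference of means and $n^2$ times a difference of variances of laws on $\Theta$. Thus $J_1\to1/4$ and $J_2\to1/4$, and we have shown the following.

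\begin{proposition}
\label{pr3}
In this model, the asymptotic bias at the minimizer of the PIIC is $1$, whereas \eqref{claim} tends to $3/2$.
\end{proposition}

Centering \eqref{bn} at $\theta^*_{\hat\xi}$ does not remove the discrepancy, since it subtracts $(w_n-\tilde w_n)\eta_n/2$ from $b_n$ and leaves the bias $1/2$. The error lies in the expansion of $\hat\xi$ in Section 3.4 of \citet{Nin21}. It leaves out the fluctuation of the conditioning sample in $f(\cdot\mid\bm z;\xi)$, and in this example it gives $\psi(z)=2z$ instead of $z$.

\section{Conclusion}
\label{sec5}
The bias formula for the PIIC follows from \eqref{key}, which reduces the difference between the two losses to a posterior mean, and from \eqref{post}, which identifies that mean. The prior enters only through $Q$. A kink confines the inactive coordinates to the scale $1/n$, so they drop out of \eqref{key}, and sparse priors need no separate argument.

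For a selected hyper-parameter, Theorem \ref{th2} gives the bias once the influence function $\psi$ is known. We have determined $\psi$ for the minimizer of the PIIC only in the example. The expansions of \citet{DaeHH26} for tuned point estimators, which require more smoothness than we assume, are a natural starting point for the general case.

\end{document}
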